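# Propose and Confirm: A Democratic Procedure with One Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one simultaneous proposal stage and at most one majority vote can deliver the Condorcet winner in every equilibrium. The set of alternatives is finite but otherwise arbitrary, preferences are strict, and the agents know which alternative beats which. For every $\eta\in(0,1)$ we construct a finite, anonymous and neutral procedure of this kind, without transfers. Whenever a Condorcet winner exists, every pure, mixed or correlated equilibrium with sincere final voting selects it with probability at least $1-\eta$. The probability is exactly one if each agent's utility differences are at least $\eta$ times her utility range. Under such a bound, with complete information and an odd number of agents, a finite simultaneous mechanism implements the Condorcet winner exactly, with no subsequent vote and no equilibrium refinement. For an odd number of agents with single-peaked preferences on a known finite line, a one-vote procedure needs neither the bound nor any knowledge of the other agents.

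## 1 Introduction

A committee can find its Condorcet winner by a sequence of pairwise majority votes, provided that the winner is somewhere on the agenda. A fixed agenda guarantees this only by containing every alternative, so the number of votes grows with the size of the problem. A short agenda saves votes but gives power to whoever draws it up. Gersbach (2025) asks whether the members can draw up the agenda themselves so that a single vote suffices. He introduces the Propose or Vote (PoV) procedure and studies its pure equilibria for quadratic utilities on a line.

Two obstacles arise beyond that setting. If every proposal has a chance of being adopted, agents may gamble on their favorites. If a proposal needs majority support instead, no agent is pivotal when all support the same one, and any alternative can be sustained. Occasionally letting one agent decide restores incentives, but then the Condorcet winner is no longer certain.

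In this paper, we let one agent decide only after a majority has shown that the provisional choice is wrong. We call the procedure *Propose and Confirm* (PaC). Each agent submits a list of proposals. The *motion* is the first alternative, in a public order, that a majority has listed. With a small probability, it faces a random challenger in a vote. If it loses, there is a small chance of an *audit*, in which one entry of one agent's list decides the outcome. The Condorcet winner never loses, so it never triggers an audit. Every other motion can, and this is enough to rule it out.

Our first three results assume finitely many alternatives, strict preferences, and that a Condorcet winner exists.

1. Suppose that the agents know the majority relation and that the procedure is given a lower bound on their normalized utility differences. Then PaC selects the Condorcet winner with probability one in every equilibrium, including mixed and correlated ones (Theorem 2).
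2. Under the same knowledge, an extension of PaC with at most one binding vote is also protected against a wrong bound. It selects the Condorcet winner with probability at least $1-\eta$ for all strict utilities, and with probability one when utility differences are at least $\eta$ (Theorem 3).
3. With a valid bound, complete information and an odd number of agents, the vote can be absorbed into the first stage. The Condorcet rule is then exactly implemented by a finite simultaneous mechanism, without transfers or refinements (Theorem 4).

We also show that some knowledge of the others' preferences is indispensable in general. None is needed when an odd number of agents have single-peaked preferences on a known finite line (Theorem 5).

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 gives a simple equilibrium, and Section 5 shows what can go wrong. Section 6 contains the uniqueness results. Section 7 turns to elections, and Section 8 to open questions. The proofs are in the Appendix.

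## 2 Relation to Literature

Sophisticated voting on a binary agenda selects the Condorcet winner if the agenda contains it (Farquharson, 1969; Miller, 1977; McKelvey and Niemi, 1978). With $m$ alternatives, a fixed agenda needs at least $\log_2 m$ votes in the worst case. Gersbach (2025) and Gersbach and Valkanova (2026) use proposals by the agents to reach one or two votes on a line. We impose no structure on the alternatives and allow the agents to randomize.

The canonical mechanism for Nash implementation (Maskin, 1999) uses an integer game, a device criticized by Jackson (1992). The main general results for finite mechanisms and mixed strategies either give approximate implementation (Abreu and Matsushima, 1992) or use transfers (Abreu and Matsushima, 1994; Chen et al., 2022). Banerjee et al. (2025) take the latter approach to correlated equilibrium. We are not aware of an earlier finite simultaneous mechanism without transfers that implements the Condorcet rule exactly in mixed strategies for an arbitrary number of alternatives.

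The closest work is Kirneva and Núñez (2023), who implement majority rule between two alternatives. We borrow two ideas from them. One is a lottery that takes place only when a provisional winner is not confirmed. The other is their bloc formation mechanism, a variant of which replaces the vote in Theorem 4. With more than two alternatives, the new difficulty is that the result of rejecting a proposal depends on decisions that are never reached.

Other ingredients are also known. Our lists are written strategies for the successive voting procedure, and the audit acts like a tremble in the sense of Selten (1975). Small chances of individual decisiveness appear in Abreu and Matsushima (1992) and Laslier and Weibull (2013). Bochet (2007) and Benoît and Ok (2008) study lotteries used only out of equilibrium. The robustness statement in Theorem 2 is in the spirit of Kajii and Morris (1997).

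On a line, the median rule is strategy-proof (Moulin, 1980), but its direct mechanism has bad equilibria (Saijo et al., 2007). Núñez et al. (2022) remove them by ignoring duplicate reports. Theorem 5 uses one vote instead.

## 3 The Model

There are $N\ge3$ agents and a set $X$ of $m\ge2$ alternatives. Agent $i$ maximizes the expectation of a utility function $u_i:X\to[0,1]$. Except in Section 6.4, preferences are strict. For $\delta\in(0,1]$, utilities are *$\delta$-separated* if
$$|u_i(x)-u_i(y)|\ge\delta\qquad\text{for all } i \text{ and all } x\ne y.$$
Every finite collection of strict utility functions is $\delta$-separated for some $\delta$.

Alternative $x$ *beats* $y$ if more than $N/2$ agents prefer $x$ to $y$. This defines the *majority relation*. A *Condorcet winner* beats every other alternative.

**Information.** A state is drawn from a finite set according to a common prior. It specifies the utility functions and a private signal for each agent. An agent's signal reveals at least her own utility function. The majority relation is *known* if it is the same in all states. Individual preferences may still be private. Information is *complete* if all utilities are the same in all states. None of our procedures depends on the prior or on the majority relation.

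**Lists.** The alternatives are put in a public order $x_1,\dots,x_m$. Our results hold for every order, and drawing it uniformly at random makes the procedures neutral. Given lists $P_1,\dots,P_N\subseteq X$, set $w_m=x_m$ and, for $k<m$,
$$w_k=\begin{cases}x_k&\text{if more than } N/2 \text{ lists contain } x_k,\\ w_{k+1}&\text{otherwise.}\end{cases}$$
The *motion* is $g=w_1$. An *audit* draws an agent $j$ and a position $k\in\{1,\dots,m-1\}$ uniformly and independently. Its result is $x_k$ if $x_k\in P_j$, and $w_{k+1}$ otherwise.

**The procedure.** PaC has a parameter $\varepsilon\in(0,1)$ and two stages.

1. The agents submit their lists simultaneously.
2. With probability $1-\varepsilon$, the motion $g$ is adopted. Otherwise, a challenger $y$ is drawn uniformly from $X\setminus\{g\}$, and all agents vote between $g$ and $y$.
   - If $y$ receives at most $N/2$ votes, $g$ is adopted.
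   - If $y$ receives more, it is adopted with probability $1-\varepsilon$. With probability $\varepsilon$, the result of an audit is adopted.

Suppose that utilities are $\delta$-separated and $\varepsilon<\delta$. Whatever the lists, agent $i$ values a victory of $y$ within $\varepsilon$ of $u_i(y)$. She therefore wants $y$ to win if and only if $u_i(y)>u_i(g)$, and sincere voting is weakly dominant.

As in Gersbach (2025), agents do not cast weakly dominated votes. An *equilibrium* is a Bayesian Nash equilibrium of the first stage, pure or mixed, given sincere voting. No refinement is applied to the first stage. Since signals are arbitrary, this notion includes all correlated equilibria (Aumann, 1974). In a *$\rho$-equilibrium*, no agent can raise her ex ante expected utility by more than $\rho$.

## 4 The Simple Result

Although lists may be long, one proposal per agent is enough to support the Condorcet winner.

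**Theorem 1.** *Let utilities be $\delta$-separated and $\varepsilon\le\delta/3$. Suppose that the majority relation is known and has a Condorcet winner $c$. Then it is an equilibrium of PaC for every agent to submit $\{c\}$, and $c$ is adopted. In no state can a group make all its members better off by switching to other deterministic lists.*

A group that changes the motion must contain at least half of the agents. It therefore contains an agent who prefers $c$ to the new motion.

## 5 Other Equilibria

The difficult part is to exclude all other outcomes. Without the audit, for instance, it would be an equilibrium for everyone to submit $\{x\}$, whatever $x$ is. Two further examples delimit the problem.

### 5.1 Counterexample for PoV

In PoV, each agent either makes one proposal or keeps her vote. If there are proposals, one of them is adopted. If everyone proposes, it is chosen uniformly at random.

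**Example 1.** Let $N=3$ and $X=\{1,2,3\}$, with utility vectors
$$u_1=(1,\tfrac14,0),\qquad u_2=(\tfrac14,1,0),\qquad u_3=(0,\tfrac14,1).$$
Preferences are single-peaked, and $2$ is the Condorcet winner. If all agents propose their peaks, each obtains $5/12$. An agent who does anything else removes her peak from consideration and obtains at most $1/4$. Hence PoV has a strict equilibrium that misses the Condorcet winner with probability $2/3$.

These utilities are not quadratic, so the example does not contradict the theorems of Gersbach (2025). It shows that their uniqueness conclusion does not extend to all single-peaked utilities.

### 5.2 Counterexample for an Unknown Majority Relation

**Example 2.** Let $N=3$ and $X=\{a_1,a_2,a_3\}$, with indices modulo 3. The regular type of agent $i$ ranks $a_i\succ a_{i+1}\succ a_{i+2}$. Her swapped type ranks $a_i\succ a_{i+2}\succ a_{i+1}$. The three ranks give utilities $1,\frac14,0$. There are three equally likely states, and in state $i$ only agent $i$ is swapped. Each agent observes only her own type.

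The Condorcet winner in state $i$ is $a_{i+2}$, which gives agent $i$ utility $1/4$. Suppose that some mechanism has an equilibrium that always selects it. Let $\ell$ be the lottery that results when all agents act as regular types. In state $i$, agent $i$ can obtain $\ell$ by imitating her regular type. For some $i$ we have $\ell(a_i)\ge1/3$, so this deviation is profitable, a contradiction.

Thus, if agents know only their own preferences and the prior, no number of votes suffices in general.

## 6 Global Uniqueness

Throughout this section, uniqueness refers to the outcome. Several strategy profiles may lead to it.

### 6.1 Global Uniqueness in PaC

**Theorem 2.** *Let utilities be $\delta$-separated and $\varepsilon\le\delta/3$.*

1. *If the majority relation is known and has a Condorcet winner $c$, every equilibrium of PaC adopts $c$ with probability one.*
2. *Suppose only that, with probability at least $1-\gamma$, the majority relation equals a fixed relation with Condorcet winner $c$. Then every $\rho$-equilibrium adopts $c$ with probability at least $1-C(\gamma+\rho)$, where*
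$$C=\left(1+\frac{N^2(m-1)^2}{\varepsilon^2\delta}\right)^{m-1}.$$

The number of agents may be odd or even. The message space does not depend on $\delta$.

To see the logic, suppose that the motion differs from $c$. It would lose to $c$, so an audit is possible and every position on every list matters. At position $m-1$, each agent then chooses between two known alternatives, and the majority's choice prevails. This pins down the comparison at position $m-2$, and so on. Backward induction makes $c$ the motion, a contradiction.

An agent may be unsure whether the motion is $c$. The proof therefore uses only deviations that are harmless when it is.

The same induction describes what happens when majorities cycle. The *top cycle* is the set of alternatives from which every other one can be reached by a chain of majority victories.

**Proposition 1.** *Let $N$ be odd, utilities $\delta$-separated and $\varepsilon\le\delta/3$. If the majority relation is known and has no Condorcet winner, every equilibrium of PaC selects from the top cycle with probability at least $1-\varepsilon^2$.*

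### 6.2 A Binding Vote and Arbitrary Strict Utilities

PaC has two weaknesses. The winner of the vote is occasionally set aside, and Theorem 2 says nothing if the bound $\delta$ is wrong. We now address both.

Fix $\eta\in(0,1)$ and put $\varepsilon=\eta/(2N)$. In *extended PaC*, each agent $i$ simultaneously submits a list $P_i$ and, for every $x\in X$, a list of counter-proposals $Q_i^x\subseteq X$ and a set of objections $O_i^x\subseteq X\setminus\{x\}$. Let $g$ be the motion of the lists $P_i$, and let $t(x)$ be the motion of the lists $Q_i^x$.

A *vote between $x$ and $z$* is binding: $z$ is adopted if it receives more than $N/2$ votes, and $x$ is adopted otherwise. A *test of $x$* is a vote between $x$ and the result of an audit of the lists $Q_i^x$. One of four branches is drawn.

| Branch | Probability | Action |
|---|---|---|
| 1 | $1-\eta$ | Vote between $g$ and $t(g)$ |
| 2 | $\eta(1-2\varepsilon)$ | Adopt $g$ |
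| 3 | $\eta\varepsilon$ | Test $g$ |
| 4 | $\eta\varepsilon$ | Hear an objection |

In branch 4, an alternative $y\ne g$ and an agent $j$ are drawn uniformly and independently. Let $s$ be the number of agents $i$ with $y\in O_i^g$.

- If $y\notin O_j^g$, then $g$ is adopted.
- If $y\in O_j^g$ and $s\le N/2$, there is a vote between $g$ and $y$.
- If $y\in O_j^g$ and $s>N/2$, then $y$ is adopted with probability $1-\varepsilon$. With probability $\varepsilon/2$, the result of an audit of the lists $P_i$ is adopted. With probability $\varepsilon/2$, a uniformly drawn alternative is tested.

At most one vote is held, whatever the agents do.

**Theorem 3.** *Let preferences be strict. Suppose that the majority relation is known and has a Condorcet winner $c$. Then extended PaC has a pure equilibrium that adopts $c$ with certainty. Moreover:*

1. *Every equilibrium adopts $c$ with probability at least $1-\eta$.*
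2. *If utilities are $\eta$-separated, every equilibrium adopts $c$ with probability one.*

Lowering $\eta$ strengthens both guarantees and leaves the messages unchanged.

### 6.3 Global Uniqueness without a Voting Stage

So far, we have relied on sincere voting in the second stage. This assumption can be removed together with the stage itself.

Let $N$ be odd and $h=(N+1)/2$. In *simultaneous PaC*, each agent $i$ submits her list $P_i$ and two further items for every ordered pair $(x,y)$ of distinct alternatives. One is a mark for $x$ or for $y$. The other is a set $S_i$ of $h$ agents that includes herself.

For a given pair, call a nonempty set of agents *closed* if it contains $S_i$ whenever it contains $i$. Closed sets have at least $h$ members, so any two intersect, and their intersection is closed. Hence there is a smallest closed set $K$.

If all members of $K$ mark the same alternative, it wins the pair. Otherwise, an agent $i$ is drawn uniformly, then a member of $S_i$ is drawn uniformly, and that member's mark decides. The mechanism runs PaC, with this rule for the pair $(g,y)$ in place of the vote.

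**Theorem 4.** *Let $N$ be odd, information complete, utilities $\delta$-separated and $\varepsilon\le\delta/3$. If a Condorcet winner $c$ exists, simultaneous PaC has a pure Nash equilibrium. Every Nash equilibrium, pure or mixed, and every correlated equilibrium adopts $c$ with probability one.*

### 6.4 Global Uniqueness with Private Peaks

Gersbach (2025) leaves asymmetric information open. On a finite line, the obstacle of Example 2 disappears if the procedure may use the order of the points.

Let $N$ be odd and $X=\{1,\dots,m\}$. Each utility function increases strictly up to a peak $\theta_i\in X$ and decreases strictly thereafter. The median peak is then the Condorcet winner.

In *local PaC*, each agent proposes one point $r_i\in X$, and the motion $g$ is the median proposal. An agent $j$ is drawn uniformly. If $r_j=g$, the motion is adopted. Otherwise, there is a binding vote between $g$ and its neighbor in the direction of $r_j$.

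**Theorem 5.** *Let $N$ be odd and preferences single-peaked on the finite line $X$. For every information structure, proposing one's peak is an equilibrium of local PaC, and every equilibrium adopts the median peak with probability one.*

## 7 Elections

### 7.1 Application

In an election, $X$ is the set of candidates and a list is a set of nominations. The provisional winner is the first candidate on the ballot paper whom a majority has nominated, or the last candidate if there is none. The vote is a run-off against a random rival. Candidates may be agents themselves, and they keep their right to nominate and to vote.

### 7.2 Illustration for $N=3$ Agents

Take the utilities of Example 1, the order $1,2,3$ and $\varepsilon\le1/12$. Suppose that, in some equilibrium of PaC, the provisional winner is sometimes not candidate 2. An audit is then possible.

At the second position, the choice is between candidates 2 and 3. Agents 1 and 2 prefer candidate 2, so both nominate her whenever an audit is possible.

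At the first position, the choice is then between candidates 1 and 2. Agents 2 and 3 prefer candidate 2, so neither nominates candidate 1. Candidate 2 is thus the provisional winner after all, a contradiction. In contrast to PoV, she is elected in every equilibrium.

## 8 Discussion and Outlook

With finitely many alternatives, strict preferences and a known majority relation, one proposal stage and one vote select an existing Condorcet winner with probability arbitrarily close to one. A lower bound on utility differences makes the selection exact. The vote serves to expose a wrong motion, and the prospect of exposure disciplines the proposals.

The saving in votes has a price. Lists can be as long as approval ballots, and the procedures of Sections 6.2 and 6.3 ask for more. The incentives created by the audit are small, which is reflected in the large constant of Theorem 2.

We have not determined whether a single finite one-vote procedure can achieve probability one for all strict utility functions at once. Theorem 3 reduces this question to the last $\eta$ of probability. Our general results also do not cover indifferences, infinite sets of alternatives, or agents who know the Condorcet winner but not the rest of the majority relation.

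## A Appendix

A *realization* consists of a state and a profile of first-stage messages. There are finitely many realizations. Given a strategy profile, we consider only those of positive probability. An agent's *payoff* at a realization is her expected utility over the remaining lotteries of the procedure. It lies in $[0,1]$.

### A.1 Proof of Theorem 1

If the motion is $c$, it wins every vote and is adopted. To change the motion, a group must either give another alternative a majority or take the majority away from $c$. It therefore has at least $N/2$ members. In particular, no single agent can affect the outcome.

If a group changes the motion to $g\ne c$, some member $i$ prefers $c$ to $g$, because more than $N/2$ agents do. Her payoff becomes at most $u_i(g)+\varepsilon<u_i(c)$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Lemmata

At position $k<m$, a list *favors* $x_k$ if it contains $x_k$, and favors $w_{k+1}$ otherwise. These two alternatives are distinct. A list is *mistaken at $k$* if it favors the one that its author likes less. She *corrects* it by adding or deleting $x_k$.

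**Lemma A.1.** *Let utilities be $\delta$-separated, and fix the state and all messages other than the lists. Suppose that, for all lists, the motion is adopted with probability at least $1-\delta/3$. Suppose also that the lists affect the outcome only through the motion and the result of an audit, and that the probability of an audit depends on them only through the motion. If this probability is $a$ at the current lists, an agent who corrects a mistake gains at least*
$$\frac{a\delta}{N(m-1)}.$$

*Proof.* Let agent $i$ correct a mistake at $k$. Denote the better of $x_k$ and $w_{k+1}$ for her by $z^+$, and the worse by $z^-$.

The values $w_l$ with $l>k$ do not change. The value $w_k$ either stays the same or moves from $z^-$ to $z^+$. By the recursion, the same holds for every $w_l$ with $l<k$. Hence it holds for the motion and for the result of every audit draw. The result of the draw $(i,k)$ does move.

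If the motion stays the same, only the result of the audit changes. Its expected utility for $i$ rises by at least $\delta/(N(m-1))$, which gives the claim.

If the motion changes, her gain is at least
$$\left(1-\tfrac\delta3\right)\big(u_i(z^+)-u_i(z^-)\big)-\tfrac\delta3\ \ge\ \tfrac\delta3 .$$
This is at least the claimed amount, since $N\ge3$. ∎

For a fixed majority relation, define $v_m=x_m$ and
$$v_k=\begin{cases}x_k&\text{if } x_k \text{ beats } v_{k+1},\\ v_{k+1}&\text{otherwise.}\end{cases}\tag{1}$$
If $c=x_r$ is a Condorcet winner, then $v_k=c$ for all $k\le r$.

**Lemma A.2.** *Consider a $\rho$-equilibrium of a procedure whose messages include the lists $P_i$. Let $G$ be an event of probability at least $1-\gamma$ on which the majority relation equals a fixed relation with Condorcet winner $c$. Suppose that the following hold on $G$, for some $\kappa>0$.*

*(a) If $g\ne c$, an agent who corrects a mistake gains at least $\kappa$.*

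*(b) If $g=c$, the outcome is $c$, and it remains $c$ after any change of the lists that leaves the motion unchanged.*

*Then $c$ is adopted with probability at least $1-(1+N/\kappa)^{m-1}(\gamma+\rho)$.*

*Proof.* Write $c=x_r$ and define $v_k$ by (1) for the fixed relation. Put
$$B=G\cap\{g\ne c\},\qquad e_k=\Pr\big(B\cap\{w_k\ne v_k\}\big).$$
Then $e_m=0$. Also $e_1=\Pr(B)$, because $w_1=g$ and $v_1=c$.

Fix $k<m$ and an agent $i$, and consider the following deviation.

- If $v_k=x_k$, she adds $x_k$ to her list whenever she prefers $x_k$ to $v_{k+1}$.
- If $v_k=v_{k+1}$, she deletes $x_k$ whenever she prefers $v_{k+1}$ to $x_k$.

She changes nothing else. The deviation is feasible because it uses only her own utility function.

On $G\cap\{g=c\}$, the deviation leaves the motion unchanged. If $k<r$, it can only delete an alternative that precedes $c$. If $k=r$, it can only add $c$. If $k>r$, it concerns a position that does not affect the motion. By (b), her payoff on this event stays the same.

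Let $F_i$ be the event that $B$ occurs, $w_{k+1}=v_{k+1}$, and the deviation changes her list. On $F_i$, the deviation corrects a mistake and gains at least $\kappa$. A loss is possible only outside $G$ or on $B\cap\{w_{k+1}\ne v_{k+1}\}$, and it is at most one. The equilibrium condition gives
$$\kappa\Pr(F_i)\le\rho+\gamma+e_{k+1}.\tag{2}$$

Now suppose that $B$ occurs, $w_{k+1}=v_{k+1}$ and $w_k\ne v_k$.

- If $v_k=x_k$, more than $N/2$ agents prefer $x_k$ to $v_{k+1}$, but at most $N/2$ list $x_k$.
- If $v_k=v_{k+1}$, at least $N/2$ agents prefer $v_{k+1}$ to $x_k$, but more than $N/2$ list $x_k$.

In both cases some $F_i$ occurs. Thus $e_k\le e_{k+1}+\sum_i\Pr(F_i)$, and (2) yields
$$\gamma+\rho+e_k\le\left(1+\frac N\kappa\right)(\gamma+\rho+e_{k+1}).$$
Iterating from $e_m=0$, we obtain $\gamma+\Pr(B)\le(1+N/\kappa)^{m-1}(\gamma+\rho)$. By (b), the outcome is $c$ on $G\setminus B$. ∎

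#### A.2.2 Proof of the Theorem

Under sincere voting, the result of the vote between $g$ and $y$ does not depend on the lists. Since $\varepsilon\le\delta/3$, Lemma A.1 applies to PaC.

Let $G$ be the event that the majority relation is the fixed one. On $G$, the motion $c$ wins every vote, so (b) holds. Any other motion loses to $c$, so an audit has probability at least $\varepsilon^2/(m-1)$. Hence (a) holds with
$$\kappa=\frac{\varepsilon^2\delta}{N(m-1)^2}.$$
Lemma A.2 gives part 2. Part 1 is the case $\gamma=\rho=0$. ∎

### A.3 Proof of Proposition 1

Since $N$ is odd and there is no Condorcet winner, every motion is beaten by some alternative. By Lemma A.1, correcting a mistake is therefore strictly profitable at every realization.

We have $w_m=v_m$. If $w_{k+1}=v_{k+1}$ at all realizations, each agent can recognize a mistake at $k$ from her own utility function. No such mistake occurs in equilibrium, and so $w_k=v_k$. By induction, the motion is $v_1$.

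By (1) and induction, every other alternative among $x_k,\dots,x_m$ can be reached from $v_k$ by a chain of victories. Thus $v_1$ lies in the top cycle, as does every challenger that beats it. Only an audit can lead outside the top cycle, and it has probability at most $\varepsilon^2$. ∎

### A.4 Proof of Theorem 3

Let every agent submit $P_i=\{c\}$ and leave all other sets empty. A single agent can neither change the motion nor make $s>N/2$. After any deviation, $c$ is therefore adopted outright or is one of the two alternatives in the vote. This is a pure equilibrium with outcome $c$.

Now fix an arbitrary equilibrium.

*Step 1: Counter-proposals.* Fix $x\in X$. Let $R_x$ be the set of realizations at which a test of $x$ has positive probability. We claim that on $R_x$ the vote between $x$ and $t(x)$ yields $c$.

The probability of a test of $x$ does not depend on any counter-proposals. Because of branch 3, $R_x$ contains all realizations with $g=x$. Outside $R_x$, the lists $Q_i^x$ therefore have no effect.

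Let $f(z)$ be the winner of the vote between $x$ and $z$. The function $f$ is the same in all states, and $f(c)=c$. Put $\hat v_m=f(x_m)$. For $k<m$, let $\hat v_k=f(x_k)$ if $f(x_k)$ beats $\hat v_{k+1}$, and $\hat v_k=\hat v_{k+1}$ otherwise. Then $\hat v_1=c$.

Let $w_k^x$ be computed from the lists $Q_i^x$. We show by backward induction that $f(w_k^x)=\hat v_k$ on $R_x$. This is clear for $k=m$. Suppose that it holds for $k+1$. If $f(x_k)=\hat v_{k+1}$, it holds for $k$ whatever the lists are.

Otherwise, let agent $i$ deviate by including $x_k$ in $Q_i^x$ if and only if she prefers $f(x_k)$ to $\hat v_{k+1}$. As in the proof of Lemma A.1, on $R_x$ this moves probability only from the worse of these two alternatives to the better. Whenever it changes her list on $R_x$, it moves a positive amount through the audit draw $(i,k)$. In equilibrium, all lists must therefore already have this form on $R_x$. Hence $f(w_k^x)=\hat v_k$.

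For $k=1$ we obtain $f(t(x))=c$ on $R_x$, as claimed. Branch 1 thus always yields $c$. This proves part 1, using only that preferences are strict.

*Step 2: Objections.* From now on, utilities are $\eta$-separated. An objection $y\in O_i^x$ matters only if the motion is $x$, branch 4 is chosen and $y$ is drawn. Put $d=u_i(y)-u_i(x)$. Conditional on these events, agent $i$ obtains $u_i(x)+\frac sN D_s$, where
$$D_s=\begin{cases}0&\text{if } s\le N/2 \text{ and } y \text{ does not beat } x,\\ d&\text{if } s\le N/2 \text{ and } y \text{ beats } x,\\ d+b&\text{if } s>N/2.\end{cases}$$
The term $b$ accounts for the audit and the tests. It does not depend on $s$, and $|b|\le\varepsilon<|d|/N$.

Consider raising the count from $s$ to $s+1$.

- Below the threshold, her conditional payoff changes by $d/N$ if $y$ beats $x$, and by zero otherwise.
- Above the threshold, it changes by $(d+b)/N$.
- At the threshold, it changes by $d/N$ or $(s+1)d/N$, plus a term of absolute value at most $\varepsilon$.

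Apart from the one case in which it is zero, the change has the strict sign of $d$. Hence objecting if and only if $d>0$ never hurts, and we can draw two conclusions about the equilibrium.

First, at a realization with $g\ne c$, everyone who prefers $c$ to $g$ objects with $c$. The audit of the lists $P_i$ and the tests of *all* alternatives then have positive probability.

Second, at a realization with $g=c$, no $y$ has more than $N/2$ objectors. Otherwise, one of them would prefer $c$ to $y$ and would gain by withdrawing. All four branches then yield $c$, and condition (b) of Lemma A.2 holds.

*Step 3: The motion.* Take a realization with $g\ne c$. By Step 2, it lies in $R_x$ for every $x$. By Step 1, branch 1 would yield $c$ whichever alternative were the motion. A correction of $P_i$ therefore has no effect in branch 1.

Conditional on the other three branches, the motion is adopted with probability at least $1-2\varepsilon\ge1-\eta/3$, and an audit has positive probability. Lemma A.1 applies to this conditional procedure with $\delta=\eta$. Every correction thus yields a strictly positive gain.

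As there are finitely many realizations, condition (a) holds for some $\kappa>0$. Lemma A.2 with $\gamma=\rho=0$ proves part 2. ∎

### A.5 Proof of Theorem 4

Fix a pair $(x,y)$. Let $W$ be the majority side in this comparison, so that $|W|\ge h$. The messages for this pair matter only if the motion is $x$. In that case, by the observation on voting in Section 3, each agent's payoff is strictly increasing in the probability that her preferred alternative wins the pair.

*Existence.* Let all agents list $\{c\}$ and mark sincerely. For each pair, let the members of $W$ name subsets of $W$. No single agent can change the motion. In a pair $(c,y)$, an agent outside $W$ cannot change the result, because $W$ remains closed and unanimous. An agent in $W$ can only lose by changing it. This is a pure Nash equilibrium.

*Uniqueness.* Fix a correlated equilibrium. We show that the side $W$ wins the pair $(x,y)$ with certainty at every realization with motion $x$. Call such a realization *unanimous* if all members of $K$ mark the same alternative, and *split* otherwise. At a split realization, every agent's mark decides with probability at least $1/(Nh)$, so both alternatives can win.

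Suppose that an agent replaces an insincere mark by a sincere one. This does not change $K$. If the realization is unanimous and she is outside $K$, nothing happens. If it is unanimous and she is in $K$, it becomes split and she gains. If it is split, her preferred alternative becomes strictly more likely.

In equilibrium, therefore, the members of $K$ mark sincerely, and at split realizations everyone does. Since $K$ intersects $W$, at a unanimous realization we have $K\subseteq W$ and the side $W$ wins.

Next, let $i\in W$ replace $S_i$, whenever $S_i\not\subseteq W$, by an $h$-element subset of $W$ that contains her.

- At a unanimous realization, such an agent is outside $K$, because $K$ is closed and contained in $W$. The set $K$ remains closed, so the result is unchanged.
- At a split realization, all marks are sincere. If the realization remains split, the side $W$ wins with strictly higher probability. If it becomes unanimous, the new smallest closed set intersects $W$, and this side wins for sure.

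The deviation never hurts, and it gains whenever it applies at a split realization. At a split realization of the equilibrium, $W$ must therefore be closed. But then $K\subseteq W$ is unanimous, a contradiction. Hence all realizations with motion $x$ are unanimous, as required.

It follows that the motion $c$ is always adopted, and that any other motion leads to an audit with probability at least $\varepsilon^2/(m-1)$. Lemma A.1 applies, since it requires nothing about how the pairs are decided after a change of the motion. Lemma A.2 with $\gamma=\rho=0$ completes the proof. ∎

### A.6 Proof of Theorem 5

Let $\mu$ be the median peak and $h=(N+1)/2$. The point $g+1$ beats $g$ if and only if $\mu>g$, and $g-1$ beats $g$ if and only if $\mu<g$. When agent $j$ is drawn, the outcome is therefore
$$o=\begin{cases}g+1&\text{if } r_j>g \text{ and } \mu>g,\\ g-1&\text{if } r_j<g \text{ and } \mu<g,\\ g&\text{otherwise.}\end{cases}$$

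For fixed $j$ and $\mu$, raising a proposal never lowers the outcome. This is clear if the motion stays the same. If the motion rises from $g$ to $g'$, the outcome could fall only if $g'=g+1$ and $g<\mu<g'$, which is impossible.

*Existence.* If all agents propose their peaks, the outcome is $\mu$. An agent with $\theta_i=\mu$ has nothing to gain. An agent with $\theta_i>\mu$ does not change the outcome by proposing a higher point, and can only lower it by proposing a lower one. The case $\theta_i<\mu$ is symmetric.

*Uniqueness.* Suppose that $g<\mu$ at some realization of an equilibrium. Let $\tau$ be the largest value of $\mu$ among such realizations. Consider the deviation in which agent $i$ proposes $\tau$ whenever $\theta_i\ge\tau$ and $r_i<\tau$. At a realization where it applies, let $g'\ge g$ and $o'\ge o$ be the new motion and outcome.

If $g'>\tau$, at least $h$ other agents propose $g'$ or more, so $g=g'$. Her proposal lies below the motion both before and after the change. Hence $o'=o$.

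If $g'\le\tau$, then $o'>\tau$ would require $g'=\tau<\mu$. This would give $g<\mu$ with $\mu>\tau$, contrary to the choice of $\tau$. Hence $o\le o'\le\tau\le\theta_i$. In both cases she does not lose.

Finally, take a realization with $g<\mu=\tau$. At least $h$ agents have a peak of $\tau$ or more, and at least $h$ propose $g$ or less. Let $i$ belong to both groups. When she is drawn, the outcome is $g$.

After her deviation we have $g\le g'\le\tau=\mu$. When she is drawn, the outcome is now $g+1$ if $g'=g$, and at least $g'$ if $g'>g$. She gains strictly, which contradicts equilibrium.

A symmetric argument excludes $g>\mu$. Thus $g=\mu$ at every realization, and $\mu$ is adopted. ∎
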